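# Bounds on the Best Choice of Weights in the Surrogate Constraint Method with a Fixed Relaxation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ consistent linear inequalities with unit normals, and a starting point within distance $R$ of their solution set. The known bound on the number of steps that the surrogate constraint method of Yang and Murty needs to reach tolerance $\epsilon$ has order $(R/\epsilon)^2$. We ask how far the weights alone can reduce this number when the relaxation parameter $\lambda$ is constant. For $0<\lambda\le 1/3$ and large $R/\epsilon$, we construct weights for which $O((R/\epsilon)^{2/3}\ln(mR/\epsilon))$ steps suffice. In unrestricted dimension, no weights give a smaller exponent. For $1\le\lambda<2$, no weights improve the exponent 2. For every constant $\lambda$, the exponent 2 is also a lower bound for rules that keep the largest violation within a constant multiple of its initial value. The bounds count steps and exclude the work of finding the weights. The best exponent for $1/3<\lambda<1$ remains open.

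**Key Words.** Linear inequalities, surrogate constraints, choice of weights, underrelaxation, iteration complexity, lower bounds.

## 1. Introduction

Let

$$Ax\le b \tag{1}$$

be a consistent system of $m$ inequalities in $n$ variables, with rows of unit length. The relaxation method (Refs. 1 and 2) approaches a solution by projecting onto one violated constraint at a time. Surrogate constraint methods project onto a nonnegative combination of violated constraints, an idea that goes back to Merzlyakov (Ref. 3).

In the basic method of Yang and Murty (Ref. 4), the user fixes a relaxation parameter $\lambda\in(0,2)$ and selects the weights of the combination in each step. If a solution lies within distance $R$ of the starting point, their argument bounds the number of steps needed for tolerance $\epsilon$ by

$$m^2R^2/[\lambda(2-\lambda)\epsilon^2].$$

The factor $m^2$ is easily removed. They leave open the best choice of weights.

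In this paper, we study how much that choice can achieve. The table gives the orders of our worst-case bounds for constant $\lambda$, large $R/\epsilon$, and the best weights. The lower bound in the first two rows uses about $(R/\epsilon)^{2/3}$ constraints and variables.

| Parameter | Lower bound | Upper bound |
|---|---|---|
| $0<\lambda\le1/3$ | $(R/\epsilon)^{2/3}$ | $(R/\epsilon)^{2/3}\ln(mR/\epsilon)$ |
| $1/3<\lambda<1$ | $(R/\epsilon)^{2/3}$ | $(R/\epsilon)^2$ |
| $1\le\lambda<2$ | $(R/\epsilon)^2$ | $(R/\epsilon)^2$ |

The main result is the upper bound in the first row (Theorem 6.1). Every step in it is an ordinary surrogate step with the same $\lambda$.

Natural rules do not attain this bound. For constant $\lambda<1$, always using the deepest surrogate can take order $(R/\epsilon)^2$ steps. So can every rule that keeps the largest violation within a constant multiple of its initial value.

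The construction rests on two facts. First, if the normals in a surrogate nearly cancel, a short move in its direction can be carried out exactly by a detour of ordinary steps. Second, short moves produce surrogates with more cancellation, and these permit still shorter moves.

Section 3 gives the lower bounds, and Sections 4 to 6 give the construction. Section 7 treats the sequential and parallel methods. Section 8 discusses related work, including earlier appearances of the exponent $2/3$, and Section 9 treats equations.

## 2. Notation and Assumptions

The data are real, arithmetic is exact, and norms are Euclidean unless marked otherwise.

- $A_i$ = $i$th row of $A$, with $\|A_i\|=1$;
- $K$ = solution set of (1), assumed nonempty;
- $x^0$ = starting point, with $d(x^0,K)\le R$;
- $r(x)=Ax-b$, the vector of residuals;
- $I(x)=\{i:r_i(x)>0\}$;
- $\phi(x)=\max\{0,r_1(x),\dots,r_m(x)\}$, the largest violation.

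A *weight vector* at $x$ is a nonzero vector $w\ge0$ that vanishes outside $I(x)$. Since $K\ne\varnothing$, it satisfies $A^Tw\neq0$. The *step* with weights $w$ leads to

$$x^+=x-\lambda\,\frac{w^Tr(x)}{\|A^Tw\|^2}\,A^Tw. \tag{2}$$

The scale of $w$ is immaterial. Hence the points reachable in one step are the points $x-A^Tw$, where $w$ is a weight vector with

$$\|A^Tw\|^2=\lambda\,w^Tr(x). \tag{3}$$

We count the steps needed to obtain $\phi\le\epsilon$. Constants in $O(\cdot)$ are absolute from here on.

For every $z\in K$, expanding the square gives the standard inequality (Ref. 4, Eq. (4))

$$\|x^+-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)(w^Tr(x))^2/\|A^Tw\|^2 . \tag{4}$$

Thus all iterates stay within distance $R$ of $K$. Moreover, $\|A^Tw\|\le\|w\|_1$. So weights placed on constraints violated by at least $\epsilon$ give $\phi<\epsilon$ within

$$R^2/[\lambda(2-\lambda)\epsilon^2] \tag{5}$$

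steps.

Ref. 4 asks for positive weights on all violated constraints. This makes no difference to our upper bounds.

**Lemma 2.1.** If $N$ steps lead from $x^0$ to a point with $\phi<\epsilon$, then so do $N$ steps whose weights are positive on all violated constraints.

**Proof.** Let $x^k$ and $w^k$ be the given points and weights. Starting from $\tilde x^0=x^0$, use at $\tilde x^k$ the vector $w^k$ with $\eta>0$ added to each entry in $I(\tilde x^k)$. Suppose that $\tilde x^k\to x^k$ as $\eta\to0$. The constraints in the support of $w^k$ are then violated at $\tilde x^k$ for small $\eta$, so the step is allowed. By continuity of (2), $\tilde x^{k+1}\to x^{k+1}$. Induction completes the proof. □

## 3. Lower Bounds for the Basic Method

The *chain* of length $n$ and height $h>0$ is the system

$$h-x_1\le0,\qquad (x_{i-1}-x_i)/\sqrt2\le0,\quad i=2,\dots,n, \tag{6}$$

with $x^0=0$. It has the solution $(h,\dots,h)$, of norm $h\sqrt n$. The first theorem applies a standard argument for chains (Refs. 5 and 6).

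**Theorem 3.1.** Let $0<\lambda<2$, $R\ge2\epsilon$, and $n=\lfloor(R/(2\epsilon))^{2/3}\rfloor$. On the chain with $h=R/\sqrt n$, every choice of weights needs at least $n$ steps.

**Proof.** If $x_i=0$ for all $i>k$, then no constraint with index above $k+1$ is violated. By induction, only the first $k$ coordinates can be nonzero after $k$ steps. If $x_n=0$, then

$$h=(h-x_1)+\sum_{i=2}^n(x_{i-1}-x_i)<2n\phi(x).$$

Hence $\phi(x)>R/(2n^{3/2})\ge\epsilon$. □

The next example is a thin wedge, of the kind used against the relaxation method in Refs. 7 and 8. It shows that (5) is sharp up to an absolute factor when $\lambda\ge1$.

**Theorem 3.2.** Let $0<\lambda<2$, $R\ge7\epsilon$, and

$$N=\lfloor R^2/[16\lambda(2-\lambda)\epsilon^2]\rfloor .$$

There is a system with $m=n=2$ on which using the two constraints alternately, beginning with the first, needs at least $N$ steps. If $\lambda\ge1$, every choice of weights produces this sequence.

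**Proof.** Put $\Lambda=\lambda(2-\lambda)$, so that $N\Lambda\ge2$. Define

$$q=1-1/(2N),\qquad \nu=(\lambda-1)/q,\qquad c=(q+\nu)/\lambda .$$

We have $q\ge3/4$ and $|\lambda-1|\le1-\Lambda/2<q^2$, so $|\nu|<q$. Together with the identity $\lambda(1-c)=(1-q)(1-\nu)$, this gives $0<c<1$.

Take $b=0$ and $A_1A_2^T=-c$, and define $x^0$ by $r(x^0)=2\epsilon(1,-\nu)$. Since $1-\nu\le\frac43(2-\lambda)$,

$$\|x^0\|^2=4\epsilon^2\,\frac{(1-\nu)^2+2\nu(1-c)}{1-c^2}\le4\epsilon^2\Big(\frac83N\Lambda+2\Big)\le R^2 .$$

A step on the first constraint gives the residuals $2\epsilon q(-\nu,1)$. Thus each step interchanges the residuals and multiplies them by $q$, and $\phi(x^k)\ge2\epsilon q^k>\epsilon$ for $k<N$. If $\lambda\ge1$, then $\nu\ge0$, and only one constraint is violated at each iterate. □

We now show that, for any constant $\lambda$, a fast sequence may have to pass through points whose violation is much larger than the initial one.

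**Theorem 3.3.** Let $0<\lambda<2$ and $R\ge4\epsilon$. There is a system with $m=n=3$ and $\phi(x^0)=2\epsilon$ on which every sequence of steps with $\phi(x^N)\le\epsilon$ satisfies

$$\sum_{k=1}^N\phi(x^k)^2\ge\lambda^2R^2/512 .$$

In particular, if $\phi(x^k)\le M\phi(x^0)$ for all $k$, then $N\ge\lambda^2R^2/(2048M^2\epsilon^2)$.

**Proof.** Put $h=R/\sqrt2$, $l=\lambda h/4$, $s=2\epsilon/h$, and $c=\sqrt{1-s^2}$, so that $c^2\ge1/2$. Consider

$$s(h-x_1)\pm cx_2\le0,\qquad (x_1-l-x_3)/\sqrt2\le0,$$

with $x^0=0$. The point $(h,0,h)$ is feasible and has norm $R$.

The condition $\phi(x)\le\epsilon$ requires $x_1\ge h/2>l$. Let $T\le N$ be the first index with $x_1^T>l$. The first $T$ steps cannot use the third constraint, so $x_3^T=0$. If $x_1^T\ge3l/2$, then $\phi(x^T)^2\ge l^2/8=\lambda^2R^2/256$, and we are done.

Suppose that $x_1^T<3l/2$. Each of the first $T$ steps has a displacement $(\xi,\eta,0)$ with $0<\xi\le3\lambda h/8$. For such a step, (3) reads

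$$\xi^2+\eta^2=\lambda[\xi(h-x_1)-\eta x_2].$$

Since $h-x_1\ge h/2$ and $|\lambda-1|<1$, we obtain

$$\lambda h\xi/8\le\xi[\lambda(h-x_1)-\xi]=(x_2^+-x_2)(x_2^++(\lambda-1)x_2)\le2x_2^2+2(x_2^+)^2 .$$

For $k\le T$ we have $x_1^k\le h$, and hence $c|x_2^k|\le\phi(x^k)$. Summation gives $\lambda hl/8\le8\sum_{k=1}^T\phi(x^k)^2$, which is the assertion. □

Two particular rules also need quadratically many steps. The first is the rule in Theorem 3.3 of Ref. 4, which ignores violations of size at most $\epsilon$. The second uses the *deepest surrogate* (Refs. 9 and 10). Its weights are the multipliers of the projection $p$ of $x$ onto the intersection of the violated half-spaces, so that $x^+=x+\lambda(p-x)$.

**Theorem 3.4.**

(i) Let $0<\lambda<2$, and allow weights only on constraints with $r_i(x)>\epsilon$. For each positive integer $n<R^2/\epsilon^2$, there is a system with $m=n$ on which every such choice needs at least $n$ steps.

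(ii) Let $0<\lambda<1$ and $n=\lfloor\lambda^2R^2/(4\epsilon^2)\rfloor\ge1$. On the chain with $h=2\epsilon/\lambda$, the deepest surrogate rule needs at least $n$ steps.

**Proof.** (i) Put $h=R/\sqrt n>\epsilon$. Choose $s,c>0$ with $s^2+c^2=1$ and $(c-s)h\ge\epsilon$. The system

$$h-x_1\le0,\qquad \epsilon+sx_{i-1}-cx_i\le0,\quad i=2,\dots,n,$$

has the solution $(h,\dots,h)$. Constraint $i\ge2$ cannot be used while $x_{i-1}=x_i=0$. So, starting from $0$, only the first $k$ coordinates can be nonzero after $k$ steps. But $\phi(x)\le\epsilon$ forces $x_1>0$ and $cx_i\ge sx_{i-1}$, and so requires all coordinates to be positive.

(ii) We claim that, for $k<n$,

$$x_i^k=h[1-(1-\lambda)^{k+1-i}]\quad(i\le k),\qquad x_i^k=0\quad(i>k).$$

At such a point, exactly the first $k+1$ constraints are violated. The projection $p$ has its first $k+1$ coordinates equal to $h$ and the rest zero. This proves the claim by induction. Constraint $k+1$ is violated by at least $\lambda h/\sqrt2>\epsilon$. □

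## 4. Damped Projections

This section studies an auxiliary sequence with variable damping. Sections 5 and 6 will realize it by steps (2).

Fix $\sigma>0$, and put

$$s_i(x)=r_i(x)-\sigma,\qquad \psi(x)=\max\{0,s_1(x),\dots,s_m(x)\}.$$

The sequence starts at $y^0=x^0$.

**Move $k$.** Let $V_k=\{i:s_i(y^k)>0\}$, and let $p^k$ be the projection of $y^k$ onto $\{x:s_i(x)\le0,\ i\in V_k\}$. Put $d^k=y^k-p^k$. Choose $\theta_k\in(0,1)$ and set

$$y^{k+1}=y^k-\theta_kd^k .$$

We write

$$D_k=\|d^k\|,\qquad \Delta^k=p^k-p^{k+1},\qquad \delta_k=\|\Delta^k\|.$$

By the optimality conditions, $d^k=A^Tu^k$ for a vector $u^k\ge0$ such that $u_i^k>0$ implies $i\in V_k$ and $s_i(p^k)=0$. Consequently,

$$r_i(y^k)=\sigma+A_id^k>\sigma\qquad\text{whenever }u_i^k>0. \tag{7}$$

**Definition 4.1.** The *width* of a vector $u\ge0$ is

$$W(u)=\max\Big\|\sum_i\pm u_iA_i^T\Big\|,$$

where the maximum is over all choices of signs.

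A small ratio $\|A^Tu\|/W(u)$ means that the weighted normals nearly cancel. Suppose that the indices are partitioned into classes, and let $a_l$ be the sum of the vectors $u_iA_i^T$ over class $l$. Giving independent random signs to the classes shows that

$$\sum_l\|a_l\|^2\le W(u)^2 . \tag{8}$$

With one index in each class, this yields $\|u\|_1\le\sqrt m\,W(u)$.

**Lemma 4.1.** We have

$$D_{k+1}^2\ge(1-\theta_k)^2D_k^2+\delta_k^2, \tag{9}$$

$$\psi(y^k)\le D_k\le R,\qquad \sum_k\delta_k^2\le R^2. \tag{10}$$

**Proof.** Since $\theta_k<1$, the support of $u^k$ is contained in $V_{k+1}$. Therefore

$$(d^k)^T\Delta^k=-\sum_iu_i^ks_i(p^{k+1})\ge0 .$$

As $d^{k+1}=(1-\theta_k)d^k+\Delta^k$, we obtain (9).

Choose $z\in K$ with $\|y^0-z\|\le R$. It belongs to each set onto which we project. Hence $D_k\le\|y^k-z\|$ and

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2-\theta_k(2-\theta_k)D_k^2 .$$

Thus $D_k\le R$. By (9), the nonnegative quantity $\|y^k-z\|^2-D_k^2$ decreases by at least $\delta_k^2$ in move $k$. Finally, $s_i(y^k)\le A_id^k\le D_k$ for $i\in V_k$. □

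The next lemma shows that small damping factors produce cancellation. Define $\beta_k\ge0$ by

$$\beta_0=D_0,\qquad \beta_{k+1}^2=(1-\theta_k)^2\beta_k^2+\theta_k^2\delta_k^2 .$$

**Lemma 4.2.** We have $\beta_k\le R$ and

$$D_k^2\le\beta_kW(u^k). \tag{11}$$

Moreover, for every $c\ge\theta_k$,

$$\beta_{k+1}^2-c^2D_{k+1}^2\le(1-\theta_k)^2(\beta_k^2-c^2D_k^2). \tag{12}$$

**Proof.** Inequality (12) follows from (9). With $c=1$, it gives $\beta_k\le D_k\le R$.

We claim that there are vectors $e_0,\dots,e_k$ with $\sum_l\|e_l\|^2=\beta_k^2$ such that each $i\in V_k$ satisfies $s_i(y^k)\le A_ie_l$ for some $l$. For $k=0$, take $e_0=d^0$. To pass to $k+1$, multiply the existing vectors by $1-\theta_k$ and append $\theta_k\Delta^k$. If $i\in V_{k+1}\cap V_k$, then

$$s_i(y^{k+1})\le(1-\theta_k)s_i(y^k).$$

If $i\in V_{k+1}\setminus V_k$, then $s_i(y^k)\le0$ and $s_i(p^{k+1})\le0$, so

$$s_i(y^{k+1})\le\theta_ks_i(p^k)\le\theta_kA_i\Delta^k .$$

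This proves the claim.

Partition $V_k$ according to the index $l$ assigned to each constraint. By the Cauchy–Schwarz inequality and (8),

$$D_k^2=\sum_iu_i^ks_i(y^k)\le\sum_la_l^Te_l\le\beta_kW(u^k).\qquad\square$$

In particular, $\beta_k\le cD_k$ implies $D_k\le cW(u^k)$, and the condition $\beta_k\le cD_k$ is preserved by every move with $\theta_k\le c$.

## 5. Damping by Means of the Weights

To realize a short move, we withhold part of its multipliers in a first step. This leaves the corresponding constraints strongly violated. Repeated steps on those constraints then supply exactly what was withheld.

**Theorem 5.1.** Let $0<\Theta\le\lambda\le1/3$ and $\sigma>0$. Let $d(y,K)\le R$, let $u\ge0$ be nonzero, and put $d=A^Tu$, $D=\|d\|$, and $W=W(u)$. Assume that

(i) $r_i(y)=\sigma+A_id>\sigma$ whenever $u_i>0$;

(ii) $\sigma\sqrt m\le\Theta D/200$;

(iii) $D/W\le\max\{1.1\,\Theta,\ \sqrt{\Theta/6}\}$.

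Then, for some $\theta\in[\Theta/648,\Theta]$, the point $y-\theta d$ can be reached from $y$ in at most $1+\lambda^{-1}\ln(1+R/\sigma)$ steps (2).

**Proof.** Both $1/(1.21\Theta^2)+8$ and $6/\Theta$ are at least $5.1/\Theta$. So (iii) gives

$$W^2\ge(5.1/\Theta-8)D^2\ge7D^2. \tag{13}$$

*(a) Splitting the multipliers.* Choose signs that attain $W$, and write $u=w+w'$ according to these signs. Put $a=A^Tw$ and $a'=A^Tw'$, so that $a+a'=d$ and $\|a-a'\|=W$.

Reversing one sign cannot increase the norm. Hence $A_i(a-a')>0$ whenever $w_i>0$. Together with (i), this gives

$$A_ia>0\qquad\text{whenever }w_i>0. \tag{14}$$

Put $\alpha=a^Td$. By (i), $0\le\alpha\le D^2$. Expanding $W^2=\|2a-d\|^2$ gives

$$\|a\|^2=(W^2-D^2)/4+\alpha\ge W^2/5. \tag{15}$$

The corresponding statements hold for $w'$ and $a'$. In particular, $w$ and $w'$ are both nonzero. Define

$$E=u^Tr(y)=D^2+\sigma\|u\|_1,\qquad F=w^Tr(y)=\alpha+\sigma\|w\|_1,\qquad F'=E-F.$$

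By symmetry, we may assume that

$$F/\|a\|^2\ge F'/\|a'\|^2. \tag{16}$$

By (13) and (15), $\|a'\|^2\le(W^2+3D^2)/4\le2\|a\|^2$. Hence $F\ge E/3$.

For $z\in K$, we have $E\le d^T(y-z)$. Thus $D^2\le E\le DR$, and so $E\le R^2$. Also, $F\ge\sigma\|w\|_1\ge\sigma\|a\|$. Therefore

$$\kappa:=F^2/(E\|a\|^2)\ge\sigma^2/R^2. \tag{17}$$

*(b) The detour.* For an integer $j\ge1$ and $0\le\theta\le\lambda$, put

$$q_j=(1-\lambda)^{-j}-1,\qquad \mu=\mu(\theta)=q_j(F-\theta\alpha)/\|a\|^2 .$$

By (i) and (14), $w$ is a weight vector at every point $y-\theta d+ta$ with $t\ge0$. At such a point,

$$w^Tr=F-\theta\alpha+t\|a\|^2.$$

A step with weights $w$ moves along $-a$ and multiplies this quantity by $1-\lambda$. Thus $j$ such steps lead from $t=\mu$ exactly to $t=0$.

It remains to reach $y-\theta d+\mu a$ from $y$ in one step. This point is $y-A^Tv$, where

$$v=(\theta-\mu)w+\theta w'.$$

By (3), it suffices that $\mu(\theta)\le\theta$ and $g(\theta)=0$, where

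$$\begin{aligned}g(\theta)&=\|A^Tv\|^2-\lambda v^Tr(y)\\&=-\theta(\lambda E-\theta D^2)+\mu\,[(q_j+\lambda)F-(q_j+2)\theta\alpha].\end{aligned} \tag{18}$$

*(c) Choice of $j$.* We find $j$ and $\bar\theta\in(0,\Theta]$ such that

$$\mu(\bar\theta)\le\bar\theta,\qquad g(\bar\theta)\le0,\qquad q_j^2\kappa\ge\lambda\Theta/72. \tag{19}$$

Suppose first that $q_1^2\kappa>\lambda\Theta/8$. Take $j=1$ and $\bar\theta=\Theta$. Since $q_1+\lambda=\lambda(q_1+2)$, formula (18) becomes

$$g(\Theta)=-\Theta(\lambda E-\Theta D^2)+(q_1+2)\mu\,(\lambda F-\Theta\alpha).$$

Here

$$0\le\lambda F-\Theta\alpha=(\lambda-\Theta)\alpha+\lambda\sigma\|w\|_1\le\lambda E-\Theta D^2 .$$

So it is enough to show that $(q_1+2)\mu\le\Theta$. We have $q_1(q_1+2)\le5/4$. Using (15), $\alpha\le D^2$, and $\|w\|_1\le\sqrt m\,W$, and then (13) and (ii), we obtain

$$(q_1+2)\mu\le\frac54\left[\frac{4(1-\Theta)D^2}{W^2+3D^2}+\frac{5\sigma\sqrt m}{W}\right]\le\Big(\frac{5}{5.1}+\frac1{64}\Big)\Theta<\Theta .$$

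Otherwise, let $j$ be the largest integer with $q_j^2\kappa\le\lambda\Theta/8$, and take $\bar\theta=\Theta/2$. Since $q_j\ge\lambda$ and $F\ge E/3$,

$$\mu(\bar\theta)\le q_jF/\|a\|^2\le3q_j\kappa\le3\Theta/8 .$$

By (18),

$$g(\bar\theta)\le E(-\lambda\Theta/4+2q_j^2\kappa)\le0 .$$

The last inequality of (19) follows from the maximality of $j$, because $q_{j+1}=(q_j+\lambda)/(1-\lambda)\le3q_j$.

In the second case, (17) gives $q_j\le R/\sigma$, so $j\le\lambda^{-1}\ln(1+R/\sigma)$. This bound also holds for $j=1$, since $\sigma\le D\le R$.

*(d) Choice of $\theta$.* The function $\mu$ is positive and nonincreasing. So there is $\hat\theta\in(0,\bar\theta]$ with $\mu(\hat\theta)=\hat\theta$. At this value $v=\hat\theta w'$, and

$$g(\hat\theta)=\hat\theta(\hat\theta\|a'\|^2-\lambda F').$$

Since $\hat\theta\ge q_j(1-\lambda)F/\|a\|^2\ge\lambda F/\|a\|^2$, inequality (16) gives $g(\hat\theta)\ge0$. Hence $g$ has a zero $\theta\in[\hat\theta,\bar\theta]$, and $\mu(\theta)\le\theta$ there.

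At this zero, $\|A^Tv\|^2=\lambda v^Tr(y)\le\lambda\theta E$. Since $\mu a=\theta d-A^Tv$,

$$\tfrac23q_j\sqrt{\kappa E}\le\mu\|a\|\le\theta D+\sqrt{\lambda\theta E}\le2\sqrt{\lambda\theta E}.$$

By (19), $\theta\ge q_j^2\kappa/(9\lambda)\ge\Theta/648$. □

We refer to one application of Theorem 5.1 as a *call* with parameter $\Theta$.

## 6. Accelerated Surrogate Constraint Method

Let $0<\lambda\le1/3$ and $R\ge\epsilon/\lambda^2$. Put

$$Q=2R/\epsilon,\qquad \omega=(6Q)^{-1/2},\qquad \sigma=\epsilon/(800\,Q\sqrt m).$$

Then $1.1/Q\le\omega<\lambda$.

The method performs moves as in Section 4, and stops as soon as $\psi(y^k)\le\epsilon/2$. Phase I builds up cancellation. Phase II uses it to halve the violation repeatedly. Unless stated otherwise, a call uses $y=y^k$ and $u=u^k$.

**Phase I.** Put $\Theta_\nu=\lambda/1.05^\nu$. Perform stages $\nu=0,1,\dots$, ending with the first stage for which $1.04\,\Theta_\nu\le\omega$. A stage lasts until its damping factors sum to at least $\ln(5Q^2)$.

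Each move in stage $\nu$ is one call with parameter $\Theta_\nu$, with one exception. If $\nu=0$ and $D_k>\lambda W(u^k)$, the move is a single step with weights $u^k$.

**Phase II.** Perform one round for each number $\tau=2^l\epsilon/2\le R$, with $l\ge0$ an integer, in decreasing order. The round lasts until $\psi(y^k)\le\tau$. Within it, put

$$\theta^*=\min\{\omega,(\tau/R)^{2/3}\}.$$

Move $k$ is *free* if $s_i(y^k-\theta^*d^k)\le\tau$ for all $i\notin V_k$. A free move is one call with parameter $\theta^*$.

Otherwise, the move is *blocked*. Let $t^*\in(0,\theta^*)$ be the smallest positive $t$ such that $s_i(y^k-td^k)=\tau$ for some $i\notin V_k$, and fix such an $i$. Start with $t=0$. As long as $s_i(y^k-td^k)\le0$, make a call with

$$y=y^k-td^k,\qquad u=(1-t)u^k,\qquad \Theta=(t^*-t)/(1-t).$$

This increases $t$ by an amount between $(t^*-t)/648$ and $t^*-t$. The final value of $t$ is $\theta_k$.

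**Convergence Results.**

Condition (i) of Theorem 5.1 holds in every call, by (7), and $d(y,K)\le R$ holds by (4). Before the method stops, (10) gives $D_k>\epsilon/2=R/Q$. Hence every call has $D\ge\epsilon/4$, and condition (ii) holds whenever $\Theta\ge1/Q$. It remains to check that $1/Q\le\Theta\le\lambda$ and that (iii) holds.

**Lemma 6.1.** Phase I is well defined and has $O(\sqrt Q\ln Q)$ moves. At its end, either the method has stopped or $\beta_k\le\omega D_k$.

**Proof.** Every stage has $\lambda\ge\Theta_\nu\ge\omega/1.1\ge1/Q$.

The calls in stage 0 satisfy (iii) by construction. In an exceptional move, (2) and (7) give

$$\theta_k=\lambda(1+\sigma\|u^k\|_1/D_k^2).$$

Here $\|u^k\|_1\le\sqrt m\,D_k/\lambda$ and $\sigma\sqrt m\le\lambda D_k/200$. Thus $\lambda\le\theta_k\le1.01\lambda$.

Suppose that stage $\nu$ is well defined and ends at $y^k$ without the method stopping. All its damping factors are at most $c=1.01\Theta_\nu$. Iterating (12) through the stage, we get

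$$\beta_k^2-c^2D_k^2\le R^2/(25Q^4)\le\Theta_\nu^2D_k^2/25 .$$

Therefore

$$\beta_k\le1.04\,\Theta_\nu D_k\le1.1\,\Theta_{\nu+1}D_k .$$

By Lemma 4.2, the bound $\beta_k\le1.1\,\Theta_{\nu+1}D_k$ persists during stage $\nu+1$ and implies (iii) for each of its calls. After the last stage, the same estimate gives $\beta_k\le\omega D_k$.

Stage $\nu$ has at most $1+648\ln(5Q^2)/\Theta_\nu$ moves. These bounds sum to $O(\omega^{-1}\ln Q)$. □

**Lemma 6.2.** Phase II is well defined and makes $O(Q^{2/3})$ calls.

**Proof.** All damping factors in Phase II are at most $\omega$. By Lemmas 4.2 and 6.1, $D_k/W(u^k)\le\omega$ throughout. This ratio is unchanged when $u^k$ is scaled. Since $\omega\le\sqrt{\Theta/6}$ for $\Theta\ge1/Q$, every call with $1/Q\le\Theta\le\omega$ is valid. This covers the free moves.

In a blocked move, put $\ell=-A_id^k$, where $i$ is the selected constraint. Then $0<\ell\le R$ and

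$$s_i(y^k-td^k)=\tau-\ell(t^*-t).$$

A call is made only if $t^*-t\ge\tau/\ell\ge1/Q$. Its parameter lies in $[1/Q,t^*]$, so it is valid. At $t=0$ we also see that $\ell\theta^*/\tau\ge1$. Each call multiplies $t^*-t$ by at most $1-1/648$. So the number of calls in the move is at most

$$1+648\ln(\ell\theta^*/\tau)\le648\,(\ell\theta^*/\tau)^2 .$$

At the end of the move, $i\in V_{k+1}$. Hence

$$\delta_k\ge s_i(p^k)-s_i(p^{k+1})\ge\tau+\ell(1-t^*)\ge\ell/2 .$$

By (10), the total number of calls in the blocked moves of one round is

$$O((\theta^*R/\tau)^2)=O((R/\tau)^{2/3}).$$

Next we count the free moves. In every move, $s_i(y^{k+1})\le(1-\theta_k)s_i(y^k)$ for $i\in V_k$, and $s_i(y^{k+1})\le\tau$ for $i\notin V_k$. Thus

$$\psi(y^{k+1})\le\max\{(1-\theta_k)\psi(y^k),\tau\}.$$

Each round begins with $\psi\le2\tau$; for the first round, this follows from (10). A free move has $\theta_k\ge\theta^*/648$. So the number of free moves in a round is

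$$O(1/\theta^*)=O((R/\tau)^{2/3}+\sqrt Q).$$

Summing over the rounds gives $O(Q^{2/3}+\sqrt Q\ln Q)=O(Q^{2/3})$. □

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $0<\lambda\le1/3$ and $R\ge\epsilon/\lambda^2$. For every consistent system (1) with unit rows, and every $x^0$ with $d(x^0,K)\le R$, the weights in (2) can be chosen so that $\phi<\epsilon$ after at most

$$C\lambda^{-1}(R/\epsilon)^{2/3}\ln(mR/\epsilon)$$

steps. The weights can be taken positive on all violated constraints.

**Proof.** By Lemmas 6.1 and 6.2, the method stops after $O(Q^{2/3})$ calls and single steps. Since $R/\sigma=400Q^2\sqrt m$, each call uses $O(\lambda^{-1}\ln(mQ))$ steps. At the end, $\phi\le\epsilon/2+\sigma<\epsilon$. Lemma 2.1 gives the last assertion. □

Theorem 3.1 shows that the exponent $2/3$ cannot be reduced in unrestricted dimension.

## 7. Sequential and Parallel Surrogate Constraint Methods

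Ref. 4 also divides (1) into subsystems. Its sequential method applies (2) to the subsystems in cyclic order. Its parallel method projects onto a surrogate of each subsystem, averages the projections, and then relaxes by $\lambda$. No analogue of Theorem 6.1 holds for an arbitrary prescribed partition.

**Theorem 7.1.** Let $0<\lambda<2$ and $R\ge7\epsilon$. There are systems with two subsystems on which, for every choice of surrogate weights:

(i) the sequential method needs at least $\frac12\lfloor R^2/[16\lambda(2-\lambda)\epsilon^2]\rfloor$ cycles;

(ii) the parallel method with equal averaging coefficients needs at least $R^2/(8\lambda\epsilon^2)$ steps.

**Proof.** Put one constraint in each subsystem, so that the surrogate weights have no effect. Part (i) is then Theorem 3.2.

For (ii), take $b=0$, $A_1A_2^T=-1+8\epsilon^2/R^2$, and $r(x^0)=(2\epsilon,2\epsilon)$ in the plane. Then $\|x^0\|=R$. Each step multiplies both residuals by $1-4\lambda\epsilon^2/R^2$, so they exceed $\epsilon$ for $k<R^2/(8\lambda\epsilon^2)$. □

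## 8. Comparisons with Earlier Methods

The analyses of surrogate and extrapolated projection methods in Refs. 4, 11, and 12 estimate the progress of individual steps through inequalities such as (4). This approach gives the exponent 2, or a linear rate that depends on an error bound for the system. We know of no earlier bound for iteration (2) with constant $\lambda$ that has a smaller exponent and is independent of the conditioning.

The exponent $2/3$ is known for less restricted algorithms. Carmon, Jambulapati, Jin, and Sidford (Ref. 6) obtained it, up to logarithms, for the number of passes needed to minimize a maximum of sufficiently many convex functions. They use accelerated ball optimization and a chain lower bound. Kornowski and Shamir (Ref. 13) and Karmarkar, O'Carroll, and Sidford (Ref. 14) established the same exponent for the deterministic matrix-vector complexity of matrix games. Those algorithms are not confined to steps (2). Theorem 6.1 attains the exponent although each direction comes from the currently violated constraints and each step length is dictated by the weights.

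Damped projection onto a set of linearized constraints, with a search on the largest violation, is an old idea; see Pshenichnyi (Ref. 15). Here it serves as an auxiliary process. Lemma 4.2 and Theorem 5.1 are what make it realizable with constant $\lambda$. That underrelaxation can produce fast and irregular convergence has been observed for steepest descent (Ref. 16). For surrogate steps, Theorem 3.3 shows that large excursions are necessary in the worst case.

Theorem 6.1 makes no claim about running time. Our weights require projections onto polyhedra, a maximization over signs, and inspection of all constraints. The positive weights supplied by Lemma 2.1 may be very small, so we do not obtain a lower bound on them that is fixed in advance, as the convergence proofs of Ref. 4 assume for simplicity.

Two questions remain open. We do not know whether the logarithm in Theorem 6.1 is needed. We also have not determined the exponent for $1/3<\lambda<1$. The value $1/3$ comes from the estimates in Theorem 5.1, and we do not claim that it is a threshold.

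## 9. Extensions to Linear Equations

Following Ref. 4, write a consistent system $Ax=b$ with unit rows as $2m$ inequalities. A step then has the form (2), where each nonzero $w_i$ has the sign of $r_i(x)$.

**Corollary 9.1.** Let $0<\lambda\le1/3$ and $R\ge\epsilon/\lambda^2$. From any point within distance $R$ of a solution,

$$O\big(\lambda^{-1}(R/\epsilon)^{2/3}\ln(mR/\epsilon)\big)$$

such steps, with suitable weights, give $\|Ax-b\|_\infty\le\epsilon$. On some systems, every choice of weights needs at least $\lfloor(R/(2\epsilon))^{2/3}\rfloor$ steps.

**Proof.** The upper bound is Theorem 6.1. For the lower bound, replace the inequalities in (6) by equations. The proof of Theorem 3.1 applies without change. □
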